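\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\assign}{\leftarrow}

\title{Optimal Continuous Voltage Schedules in $O(n^2)$ Time\\ by Water-Filling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A processor with Dynamic Voltage Scaling can save energy by slowing down
when its deadlines permit. Li, Yao and Yuan showed that a minimum-energy
preemptive schedule for $n$ jobs on one processor with continuously
variable speed can be found in $O(n^2)$ time, with arithmetic at unit
cost. Their proof combines a recursive bipartition of the jobs with the
union-find structure of Gabow and Tarjan. We give a short, self-contained
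proof of the same theorem that needs neither. Our algorithm visits all
intervals between arrival times and deadlines in a fixed order, and raises
the lowest speeds in each until the interval has enough capacity for its
jobs. A sorted linked list is enough to do this in quadratic time, because
the process never creates a new inversion between two slots it has already
reached.
\end{abstract}

\section{Introduction}

The power drawn by a processor grows faster than its speed, so a given
amount of work costs less energy when it is spread over more time. Dynamic
Voltage Scaling (DVS) lets a scheduler take advantage of this. When jobs
have deadlines, the basic question is how fast the processor should run at
each moment.

Yao, Demers and Shenker \cite{YDS} formalized this question for preemptive
jobs on one processor with unrestricted speeds. Their algorithm repeatedly
finds and removes an interval of greatest work density, and takes $O(n^3)$
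time. Faster methods are known for special job sets. Gaujal, Navet and
Walsh \cite{GNW} need only linear time after sorting when the deadlines
are in the same order as the arrivals. Li, Liu and Yao \cite{LLY} need
$O(n^2)$ time when the job intervals are nested as a tree.

For arbitrary job sets, M.~Li, A.~C.~Yao and F.~F.~Yao \cite{LYY06}
obtained $O(n^2\log n)$ time. They run the jobs at a trial speed $s$, use
the resulting \emph{$s$-schedule} to separate the jobs that need speed at
least $s$ from the others, and recurse on both parts. Li, Yao and Yuan
\cite{LYY14} reached $O(n^2)$ by computing each $s$-schedule in linear
time from presorted data. Their proof depends on the bipartition theory of
\cite{LYY06} and on the union-find algorithm of Gabow and Tarjan
\cite{GT}, which packs small sets into machine words and uses precomputed
tables. Shioura, Shakhlevich and Strusevich \cite{SSS} also obtained
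$O(n^2)$, even for job-dependent power functions, through submodular
optimization and scheduling with controllable processing times.

In this paper we prove the $O(n^2)$ bound of \cite{LYY14} directly, for
arbitrary job sets and with the same unit-cost arithmetic. We cut time
into slots, start with all speeds zero, and water-fill every interval of
slots after all of its subintervals. There is no recursion, trial speed,
contraction of time or union-find. The proof rests on two observations.
First, a fill never raises a speed above its optimal value
(Lemma~\ref{lem:below}). Second, if the intervals are taken in order of
their right ends, then a slot that has caught up with an earlier slot
never falls behind it again (Lemma~\ref{lem:order}). The first observation
gives optimality, and the second pays for keeping the slots sorted by
speed.

Several ingredients are classical. Water-filling comes from power
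allocation in information theory; Ozel et al.\ \cite{Ozel} use a
directional version for resources that arrive over time. For nested jobs,
our order of filling is a bottom-up pass through the tree, in the spirit
of \cite{LLY}. Our merging step is the pooling of adjacent violators of
Ayer et al.\ \cite{Ayer}. Lemma~\ref{lem:edf} is the feasibility criterion
of Horn \cite{Horn} for a varying speed, and Lemma~\ref{lem:alloc} is the
usual optimality condition for the convex program of Bansal, Kimbrel and
Pruhs \cite{BKP}. We include proofs of both lemmas, so the argument does
not depend on any cited result.

Section~\ref{sec:model} describes the model and defines the water-filling
speeds. Section~\ref{sec:compute} computes them in quadratic time, and
Section~\ref{sec:opt} shows that they give an optimal schedule.
Section~\ref{sec:further} treats other power functions, and
Section~\ref{sec:concl} concludes.

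\section{Models and Preliminaries}\label{sec:model}

The input is a set $J=\{j_1,\ldots,j_n\}$ of jobs. Job $j_k$ has an
arrival time $a_k$ and a deadline $b_k$ with $0\le a_k<b_k\le 1$, and a
workload $R_k>0$. A \emph{schedule} $S$ chooses, for each time
$t\in[0,1]$, a speed $s(t)\ge 0$ and at most one job to run. Both choices
are piecewise continuous with finitely many pieces, and preemption is
allowed. The schedule is \emph{feasible} if each $j_k$ receives $R_k$
units of work during $[a_k,b_k]$. Its energy is
$E(S)=\int_0^1P(s(t))\,dt$, where $P(s)=s^\alpha$ and $\alpha>1$. The
\emph{continuous DVS scheduling problem} asks for a feasible schedule of
least energy. As in \cite{LYY14}, we use the unit-cost RAM model, in which
an arithmetic operation or comparison on times, workloads and speeds takes
one step.

Let $0=t_0<t_1<\cdots<t_m=1$ be the distinct values among $0$, $1$, the
arrival times and the deadlines. Then $m\le 2n+1$. \emph{Slot} $p$ is the
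time interval $[t_{p-1},t_p)$, and $\ell_p$ is its length. A \emph{range}
is a nonempty set $[i..r]=\{i,\ldots,r\}$ of consecutive slots. The
\emph{window} of $j_k$ is the range that makes up $[a_k,b_k)$. A
\emph{speed vector} $v$ assigns a speed $v_p\ge0$ to every slot.

\begin{definition}
Let $J_I$ be the set of jobs whose windows lie in the range $I$. The
\emph{demand} of $I$, and the \emph{capacity} of a set $X$ of slots under
$v$, are
\[
W(I)=\sum_{j_k\in J_I}R_k,\qquad C_v(X)=\sum_{p\in X}\ell_pv_p .
\]
We say that $v$ \emph{satisfies} $I$ if $C_v(I)\ge W(I)$.
\end{definition}

A job is \emph{pending} if it has arrived and is not finished. The
earliest deadline first schedule $\mathrm{EDF}(v)$ always runs a pending
job with the smallest deadline, breaking ties by index, and uses speed
$v_p$ in slot $p$. When no job is pending, its speed is $0$.

\begin{lemma}\label{lem:edf}
If $v$ satisfies every range, then $\mathrm{EDF}(v)$ is feasible.
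\end{lemma}

\begin{proof}
Suppose that $j_k$ is unfinished at time $b_k$. Call a job \emph{urgent}
if its deadline is at most $b_k$. Let $u\le a_k$ be the earliest time such
that some urgent job is pending at every moment of $[u,b_k)$. By the
choice of $u$, no urgent job that arrived before $u$ is still pending at
$u$. Hence $u$ is an arrival time, the slots in $[u,b_k)$ form a range
$I$, and the whole capacity of $I$ is spent on jobs of $J_I$. One of these
jobs, $j_k$, is left unfinished. So $C_v(I)<W(I)$, a contradiction.
\end{proof}

We will satisfy the ranges one at a time, always adding capacity where the
speed is lowest.

\begin{definition}
To \emph{fill} a range $I$ means the following. If $v$ satisfies $I$, do
nothing. Otherwise find the \emph{level} $\lambda$ with
\begin{equation}\label{eq:level}
\sum_{p\in I}\ell_p\max\{v_p,\lambda\}=W(I),
\end{equation}
and replace $v_p$ by $\max\{v_p,\lambda\}$ for every $p\in I$.
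\end{definition}

The level exists and is unique. Indeed, the left side of \eqref{eq:level}
equals $C_v(I)<W(I)$ for $\lambda\le\min_{p\in I}v_p$, and from there it
increases strictly, continuously and without bound.

\begin{definition}
The \emph{sweep} starts from $v=0$ and performs rounds $r=1,\ldots,m$.
Round $r$ fills the ranges
\[
[r..r],\ [r-1..r],\ \ldots,\ [1..r]
\]
in this order. The final entries of $v$ are the \emph{water-filling
speeds}.
\end{definition}

A fill never lowers a speed, so a range stays satisfied once it has been
filled. In particular, the water-filling speeds satisfy every range. Note
also that each range is filled after all of its proper subranges.

\section{Computing the Water-Filling Speeds in Quadratic Time}
\label{sec:compute}

The sweep consists of $m(m+1)/2$ fills. We show that they take constant
time each on average.

\begin{theorem}\label{thm:sweep}
The water-filling speeds for $n$ jobs can be computed in $O(n^2)$ time and
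$O(n)$ space in the unit-cost RAM model.
\end{theorem}

Algorithm~\ref{alg:sweep} carries out the sweep. We call its iteration for
the range $[i..r]$ \emph{step $i$} of round $r$. In this step the slots
$i,\ldots,r$ are \emph{active} and the slots $1,\ldots,i-1$ are
\emph{inactive}.

\begin{definition}
During round $r$, the slots $1,\ldots,r$ are partitioned into
\emph{groups}, which are kept in a doubly linked list $L$. A group $G$
stores a linked list of its slots, their total length $\ell_G$ and their
common speed $v_G$. It is \emph{active} if its slots are active. The list
$L$ is \emph{sorted} if the groups appear in order of increasing speed,
with ties broken in favor of the group containing the smaller slot index.
\end{definition}

Each round starts with one group per slot, and each slot has a pointer to
this group. Only active groups are merged, so slot $i$ is still alone and
unchanged when step $i$ begins. To fill a range, the algorithm gives all
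the missing capacity to the first active group $G$. It then moves $G$
along $L$, absorbing the active groups and passing the inactive ones,
until the list is sorted again.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Computing the water-filling speeds}\label{alg:sweep}
$\pi\assign$ the empty sequence\;
\For{$r=1$ \KwTo $m$}{
  $v_r\assign0$; append $r$ to $\pi$; insertion-sort $\pi$ by the key
    $(v_p,p)$\nllabel{ln:sort}\;
  $L\assign$ the groups $\{p\}$, $p\le r$, in the order $\pi$\;
  compute $W([i..r])$ for all $i\le r$\nllabel{ln:demand}\;
  $G\assign\{r\}$; $c\assign0$\;
  \For{$i=r$ \textup{\textbf{down to}} $1$}{
    $c\assign c+\ell_iv_i$\;
    \lIf{$v_i\le v_G$}{let $G$ point to the group $\{i\}$}
    \If{$c<W([i..r])$\nllabel{ln:test}}{
      $v_G\assign v_G+(W([i..r])-c)/\ell_G$;
        $c\assign W([i..r])$\nllabel{ln:raise}\;
      \While{$G$ has a successor $H$ in $L$ and $v_H\le v_G$}{
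        \eIf{$H$ is active}{
          \emph{merge} $H$ into $G$, giving the union the speed
          $(\ell_Gv_G+\ell_Hv_H)/(\ell_G+\ell_H)$\;
        }{
          \emph{swap} the positions of $G$ and $H$ in $L$\;
        }
      }
    }
  }
  for each $p\le r$, set $v_p$ to the speed of its group\;
}
\end{algorithm}

\begin{example}
We stretch time to $[0,4]$ so that there are four slots of length $1$. Let
the jobs $(a_k,b_k,R_k)$ be $(0,2,2)$, $(1,2,6)$, $(2,3,1)$, $(2,4,5)$ and
$(0,4,4)$. Three rounds give $v=(2,6,1,0)$. Round $4$ runs as follows,
with the speed of each group shown as a subscript.
\begin{center}
\begin{tabular}{cccll}
range & capacity & demand & operations & $L$ after the step\\ \hline
$[4..4]$ & $0$ & $0$ & none & $\{4\}_0\ \{3\}_1\ \{1\}_2\ \{2\}_6$\\
$[3..4]$ & $1$ & $6$ & merge, swap & $\{1\}_2\ \{3,4\}_3\ \{2\}_6$\\
$[2..4]$ & $12$ & $12$ & none & $\{1\}_2\ \{3,4\}_3\ \{2\}_6$\\
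$[1..4]$ & $14$ & $18$ & merge & $\{1,3,4\}_4\ \{2\}_6$
\end{tabular}
\end{center}
For $[3..4]$, the group $\{4\}$ is raised to speed $5$, drops to speed $3$
on absorbing $\{3\}$, and passes the inactive group $\{1\}$. The final
speeds are $(4,6,4,4)$.
\end{example}

\begin{lemma}\label{lem:impl}
Step $i$ of round $r$ fills $[i..r]$. After the step, $L$ is sorted, $G$
is its first active group, and $c$ is the capacity of $[i..r]$.
\end{lemma}

\begin{proof}
We use induction over the steps of the round. The three claims about $L$,
$G$ and $c$ already hold when line~\ref{ln:test} is reached. This is clear
for $i=r$. For $i<r$, the index $i$ is smaller than every other active
index, so $\{i\}$ precedes the previous first active group exactly when
$v_i\le v_G$. If $c\ge W([i..r])$, there is nothing more to prove.

Otherwise, call the speeds before line~\ref{ln:raise} \emph{old}. That
line makes the capacity of $[i..r]$ equal to its demand, and merges and
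swaps preserve this capacity. The while loop maintains the following
property:
\begin{quote}
All groups before $G$ are inactive, and $v_G$ is at least the old speed of
every slot in $G$ or before $G$.
\end{quote}
It holds at the start because $L$ was sorted. An iteration with successor
$H$ ends with $v_G\ge v_H$, whether it merges or swaps. Since $L$ was
sorted, $v_H$ is the largest old speed met so far, so the property is
preserved.

Let $\lambda$ be the final value of $v_G$. The groups after $G$ are
untouched, and the stopping condition shows that their speeds exceed
$\lambda$. So $G$ consists of exactly the active slots whose old speed is
at most $\lambda$. Every active slot therefore has the larger of its old
speed and $\lambda$, and \eqref{eq:level} holds. This is the required
fill. The groups before $G$ are inactive and have speed at most $\lambda$,
and the groups other than $G$ keep their speeds and relative order. Hence
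$L$ is sorted and $G$ is its first active group.
\end{proof}

We turn to the running time. For $p<q$, we consider the pair $(p,q)$ from
the start of round $q$ onward, and call it \emph{inverted} when $v_p>v_q$.

\begin{lemma}\label{lem:order}
No fill makes a non-inverted pair inverted.
\end{lemma}

\begin{proof}
Suppose that $p<q$ and $v_p\le v_q$. From round $q$ onward, every filled
range that contains $p$ also contains $q$. So a fill either leaves $v_p$
unchanged and does not lower $v_q$, or applies
$x\mapsto\max\{x,\lambda\}$ to both speeds. In each case $v_p\le v_q$
still holds.
\end{proof}

\begin{lemma}\label{lem:count}
Over all rounds there are at most $\binom m2$ merges, at most $\binom m2$
swaps, and at most $2\binom m2$ exchanges in the insertion sorts.
\end{lemma}

\begin{proof}
Round $r$ starts with $r$ groups, so it makes at most $r-1$ merges.

For the swaps, consider one fill and fix a slot $q$ that is in $G$ at
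line~\ref{ln:raise}. Let $\{p\}$ be a group that is swapped with $G$ in
this fill. Before the fill, $\{p\}$ came after $G$ in the sorted list,
although $p$ is smaller than every index in $G$. So $v_p>v_q$ at that
time. After the fill, $\{p\}$ comes before $G$ in the sorted list, so
$v_p\le v_q$. Charge the swap to the pair $(p,q)$. The swaps of one fill
are charged to different pairs, and by Lemma~\ref{lem:order} a pair stops
being inverted at most once. Thus no pair is charged twice.

Insertion sort exchanges exactly the pairs that are out of order, once
each. For $p<q$, line~\ref{ln:sort} puts $q$ before $p$ exactly when
$(p,q)$ is inverted. So this pair is exchanged at most once in round $q$
and, by Lemma~\ref{lem:order}, at most once in all later rounds together.
\end{proof}

Each merge, swap or exchange takes constant time; a merge concatenates two
linked lists and adds their total lengths. The slots, and the first and
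last slot of every window, are found beforehand by sorting. For
line~\ref{ln:demand}, scan the jobs whose last slot is at most $r$, add
each workload to a counter at the job's first slot, and take suffix sums.
This and all other remaining work take $O(n)$ time per round. There are
$m=O(n)$ rounds, and only $O(n)$ numbers and pointers are stored at any
time. This proves Theorem~\ref{thm:sweep}.

\section{An $O(n^2)$ Algorithm for the Optimal Schedule}\label{sec:opt}

We compare the water-filling speeds with a cheapest way of dividing the
work among the slots. An \emph{allocation} consists of numbers
$x_{kp}\ge0$ such that $\sum_px_{kp}=R_k$ for every $k$, and $x_{kp}=0$
when $p$ is outside the window of $j_k$. Its speed in slot $p$ is
$\sigma_p=\sum_kx_{kp}/\ell_p$, and its \emph{cost} is
$\sum_p\ell_pP(\sigma_p)$. The allocations form a nonempty compact set, so
there is one of least cost. Call it $x^*$, and call its speed vector
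$v^*$. These are used only in the analysis.

\begin{lemma}\label{lem:alloc}
\textup{(a)} Every feasible schedule has energy at least
$\sum_p\ell_pP(v^*_p)$.

\noindent\textup{(b)} If $x^*_{kp}>0$, then $v^*_p\le v^*_q$ for every
slot $q$ in the window of $j_k$.
\end{lemma}

\begin{proof}
(a) A feasible schedule gives an allocation: record how many of the $R_k$
units of each job are done in each slot. The average speed of the schedule
in slot $p$ is at least $\sigma_p$. By Jensen's inequality, it spends at
least $\ell_pP(\sigma_p)$ there. So its energy is at least the cost of
this allocation, and hence at least the cost of $x^*$.

(b) If $v^*_p>v^*_q$, then moving work of $j_k$ from slot $p$ to slot $q$
changes the cost at the rate $P'(v^*_q)-P'(v^*_p)<0$. This contradicts the
choice of $x^*$.
\end{proof}

\begin{lemma}\label{lem:below}
Throughout the sweep, $v_p\le v^*_p$ for every slot $p$.
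\end{lemma}

\begin{proof}
The sweep starts from $v=0$. So it is enough to show that whenever an
unsatisfied range $I$ is filled to level $\lambda$, the set
\[
X=\{p\in I: v^*_p<\lambda\}
\]
is empty. Suppose that it is not, and let $v$ be the speed vector just
after this fill. We divide the jobs of $J_I$ into two classes.

If the window of such a job meets $X$, then by Lemma~\ref{lem:alloc}(b)
the allocation $x^*$ places all of its work in $X$. These jobs have total
workload at most $C_{v^*}(X)$. This is strictly less than $C_v(X)$,
because $v^*_p<\lambda\le v_p$ for all $p\in X$.

The window of any other job of $J_I$ lies in one of the maximal ranges
contained in $I\setminus X$. These are proper subranges of $I$, so they
were filled earlier and are satisfied by $v$. The jobs of this class
therefore have total workload at most $C_v(I\setminus X)$.

Adding the two bounds gives $W(I)<C_v(I)$, which contradicts
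\eqref{eq:level}.
\end{proof}

The complete algorithm computes the water-filling speeds $v$ and outputs
$\mathrm{EDF}(v)$. This schedule is feasible by Lemma~\ref{lem:edf}. By
Lemma~\ref{lem:below},
\[
E(\mathrm{EDF}(v))\le\sum_p\ell_pP(v_p)\le\sum_p\ell_pP(v^*_p),
\]
so it is optimal by Lemma~\ref{lem:alloc}(a). Its job or speed can change
only when a slot begins or a job finishes. There are at most $m+n$ such
events, and each can be handled by one scan of the jobs. So the schedule
can be written down in $O(n^2)$ time and $O(n)$ space. Together with
Theorem~\ref{thm:sweep}, this proves the main theorem of \cite{LYY14}.

\begin{theorem}\label{thm:main}
For any set of $n$ jobs, an optimal schedule for the continuous DVS
scheduling problem can be computed in $O(n^2)$ time and $O(n)$ space in
the unit-cost RAM model.
\end{theorem}

\section{Further Power Functions}\label{sec:further}

The algorithm never evaluates $P$, and its output is optimal for every
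nondecreasing convex function $P:[0,\infty)\to\mathbb{R}$. Such a function
is continuous, so only Lemma~\ref{lem:alloc}(b) needs a different
argument. Among the allocations of least cost, choose $x^*$ to minimize
$\sum_p\ell_p\sigma_p^2$. Moving a sufficiently small amount of work from
a faster slot to a slower one does not increase the cost, by convexity,
and it strictly decreases this sum. So Lemma~\ref{lem:alloc}(b) holds for
this choice of $x^*$, and the rest of the proof is unchanged.

\section{Conclusion}\label{sec:concl}

We have given an elementary proof that optimal continuous DVS schedules on
one processor can be computed in $O(n^2)$ time with unit-cost arithmetic.
The algorithm of \cite{LYY14} locates the optimal speeds by splitting the
jobs at trial speeds, and needs a special data structure to make each
split linear. Water-filling approaches the optimal speeds from below in a
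fixed order, and a count of inversions shows that insertion sort and a
linked list suffice. The linear-time computation of $s$-schedules and the
bound for discrete speeds in \cite{LYY14} are separate results, which we
neither use nor reprove.

\begin{thebibliography}{99}

\bibitem{Ayer}
M.~Ayer, H.~D.~Brunk, G.~M.~Ewing, W.~T.~Reid and E.~Silverman.
An empirical distribution function for sampling with incomplete
information. \emph{Annals of Mathematical Statistics} 26(4):641--647,
1955.

\bibitem{BKP}
N.~Bansal, T.~Kimbrel and K.~Pruhs.
Speed scaling to manage energy and temperature.
\emph{Journal of the ACM} 54(1), Article 3, 2007.

\bibitem{GT}
H.~N.~Gabow and R.~E.~Tarjan.
A linear-time algorithm for a special case of disjoint set union.
In \emph{Proc.\ 15th STOC}, pages 246--251, 1983.

\bibitem{GNW}
B.~Gaujal, N.~Navet and C.~Walsh.
Shortest-path algorithms for real-time scheduling of FIFO tasks with
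minimal energy use. \emph{ACM Transactions on Embedded Computing Systems}
4(4), 2005.

\bibitem{Horn}
W.~A.~Horn. Some simple scheduling algorithms.
\emph{Naval Research Logistics Quarterly} 21(1):177--185, 1974.

\bibitem{LLY}
M.~Li, B.~J.~Liu and F.~F.~Yao.
Min-energy voltage allocation for tree-structured tasks.
\emph{Journal of Combinatorial Optimization} 11(3):305--319, 2006.

\bibitem{LYY06}
M.~Li, A.~C.~Yao and F.~F.~Yao.
Discrete and continuous min-energy schedules for variable voltage
processors. \emph{Proceedings of the National Academy of Sciences USA}
103(11):3983--3987, 2006.

\bibitem{LYY14}
M.~Li, F.~F.~Yao and H.~Yuan.
An $O(n^2)$ algorithm for computing optimal continuous voltage schedules.
arXiv:1408.5995, 2014. Also in \emph{Proc.\ TAMC}, 2017.

\bibitem{Ozel}
O.~Ozel, K.~Tutuncuoglu, J.~Yang, S.~Ulukus and A.~Yener.
Transmission with energy harvesting nodes in fading wireless channels:
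optimal policies. \emph{IEEE Journal on Selected Areas in Communications}
29(8):1732--1743, 2011.

\bibitem{SSS}
A.~Shioura, N.~V.~Shakhlevich and V.~A.~Strusevich.
Machine speed scaling by adapting methods for convex optimization with
submodular constraints. \emph{INFORMS Journal on Computing}
29(4):724--736, 2017.

\bibitem{YDS}
F.~Yao, A.~Demers and S.~Shenker.
A scheduling model for reduced CPU energy.
In \emph{Proc.\ 36th FOCS}, pages 374--382, 1995.

\end{thebibliography}
\end{document}
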